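# On the maximum depth of partition trees and its relation to average depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-depth and edge ranking number minimize the maximum depth of a vertex in a partition tree, while VPT-sum and Dasgupta's clustering objective minimize the total depth. Høgemo, Bergougnoux, Brandes, Paul and Telle asked how tightly the two kinds of parameter are related. We prove a min-max theorem: in every graph, the optimal maximum depth is at most 27 times the optimal average depth under the worst distribution on the vertices. More strongly, any random partition tree can be replaced by a single tree in which every vertex has at most 27 times its expected depth. It follows that tree-depth is, up to a constant factor, the largest area under a dismantling curve of the graph. If distributions are replaced by unweighted subgraphs, the best possible relation is quadratic. The theorem extends to digraphs, where it yields an $O(\sqrt{\log k})$-approximation of the cycle rank $k$, and a constant-factor approximation in single-exponential time.

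## 1 Introduction

Many procedures in clustering, searching and sparse linear algebra take a graph apart recursively, by removing a vertex or an edge and continuing in each component. The record of such a procedure is a vertex partition tree (VPT) or an edge partition tree (EPT). The minimum height of a VPT is the tree-depth, and that of an EPT is the edge ranking number.

Høgemo, Bergougnoux, Brandes, Paul and Telle [13] call these two parameters $\mathsf{VPT\text{-}max}$ and $\mathsf{EPT\text{-}max}$, and study their total-depth counterparts $\mathsf{VPT\text{-}sum}$ and $\mathsf{EPT\text{-}sum}$. They show that $\mathsf{EPT\text{-}sum}$ is Dasgupta's objective for hierarchical clustering [7], and interpret $\mathsf{VPT\text{-}sum}$ as robustness against vertex removal. They close by asking how tightly the parameters are related, and suggest that the optimal average depth is at least some fraction of the optimal height.

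Without a modification, this fraction cannot be a constant. A clique on $k$ vertices with a path on $k^3$ vertices attached has height $\Omega(k)$ and average depth $O(\log k)$ in both models, because the easy part outweighs the hard part. There are two natural ways to let the average concentrate on the hard part: passing to a subgraph, or weighting the vertices. We determine the outcome of both (Table 1).

**Table 1.** The optimal height in terms of the optimal average depth $a$, for both VPTs and EPTs.

| $a$ is measured on | optimal height |
|---|---|
| the graph itself | can be exponential in $a$ |
| the worst subgraph | $O(a^2)$, and this is tight (Theorems 12 and 13) |
| the worst distribution on the vertices | between $a$ and $27a$ (Theorem 6) |

The last row comes from our main result, Theorem 5. For every random partition tree $\mathbf T$ of a graph there is one partition tree $T^*$ with
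$$\operatorname{depth}_{T^*}(v)\le 27\cdot \mathbb E[\operatorname{depth}_{\mathbf T}(v)]\qquad\text{for every vertex } v .$$
This holds with arbitrary removal costs, and $T^*$ can be found in polynomial time from an explicit description of $\mathbf T$. If partition trees are read as search strategies, it says that randomization saves at most a constant factor, for all targets at once.

The closest earlier results concern trees and cliques. For VPTs of trees with unit costs, the inequality holds with factor 2 by Golinsky's rounding of a linear program; see Sadeh, Kaplan and Zwick [15, Property 3]. For cliques with costs, factor 2 follows from scheduling jobs in order of fractional completion time [12]. For general graphs we know only of the folklore factor $O(\log n)$ between height and weighted average depth, obtained by repeatedly finishing half of the remaining vertices. Giannopoulou, Hunter and Thilikos [10] have an exact min-max theorem for tree-depth and cycle rank, whose obstructions encode a fugitive that reacts to the searcher. Our obstruction is a single vector of $n$ weights.

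The theorem also gives a description of tree-depth that involves no recursion. With $\mu$ ranging over distributions on $V(G)$, and $cc$ denoting the set of components,
$$\mathsf{VPT\text{-}max}(G)=\Theta\Big(\max_{\mu}\ \sum_{j\ge 0}\ \min_{|S|\le j}\ \max_{C\in cc(G-S)}\mu(C)\Big).$$
The sum is the area under the curve that plots the heaviest surviving component against the size of an optimal attack. Areas of this kind are used to measure network robustness [16]. The formula is a counterpart of the classical fact that treewidth is, up to a constant factor, the size of a balanced separator for the worst weighting (see [14]).

All of this extends to digraphs, where the height becomes Eggan's cycle rank [9]. We obtain an $O(\sqrt{\log k})$-approximation for digraphs of cycle rank $k$, improving Gruber's ratio $O(\log^{3/2}n)$ [11]. For the special case of tree-depth, Anand [1] recently gave ratio $O(\log n)$.

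Section 2 contains definitions and a lemma on random separators. Section 3 proves the main result, and Section 4 derives the min-max theorem and the dismantling formula. Up to that point, the only outside result used is von Neumann's minimax theorem. Section 5 treats subgraphs and Section 6 treats digraphs.

## 2 Preliminaries

Graphs are finite and simple, and $G$ is a connected graph on $n=n(G)\ge2$ vertices. A nonempty vertex set $U$ is *connected* if $G[U]$ is. When only vertices are removed, we identify components with their vertex sets. For a function $f$ and a set $X$, we write $f(X)=\sum_{u\in X}f(u)$. We put $y_+=\max\{y,0\}$. A node of a rooted tree $T$ counts as its own ancestor and descendant, and $T[u]$ is the set of descendants of $u$.

**Definition 1 (Partition trees).** A *VPT* of a connected graph has a vertex $r$ as its root, and below it one VPT for each component left by removing $r$. An *EPT* of a one-vertex graph is that vertex. An EPT of a larger connected graph has an edge $e$ as its root, and below it one EPT for each component left by removing $e$.

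The objects being removed have positive integer *costs* $c$. In a VPT $T$, the depth $vd_T(v)$ is the total cost of the ancestors of $v$. In an EPT $T$, the depth $ed_T(v)$ is the total cost of the edges of $G$ that are ancestors of the leaf $v$.

**Definition 2 (The four measures).** For a distribution $\mu$ on $V(G)$, let
$$\mathsf{VPT\text{-}max}(G)=\min_T\max_{v} vd_T(v),\qquad \mathsf{VPT\text{-}sum}(G,\mu)=\min_T\sum_{v}\mu(v)\,vd_T(v),$$
where $T$ ranges over the VPTs of $G$. Let $\mathsf{VPT\text{-}sum}(G)=\min_T\sum_v vd_T(v)$. The measures $\mathsf{EPT\text{-}max}$ and $\mathsf{EPT\text{-}sum}$ are defined in the same way from EPTs and $ed_T$.

With unit costs and no distribution, these are the measures of [13].

**Lemma 1.**

(a) *Let $T$ be a VPT of $G$. Every connected set $W$ contains a vertex $\operatorname{top}_T(W)$ that is an ancestor of all of $W$.*

(b) *Let $U$ be connected, let $S\subseteq U$, and let $T_C$ be a VPT of each component $C$ of $G[U]-S$. Then $G[U]$ has a VPT in which every $v\in S$ has depth at most $c(S)$, and every $v\in C$ has depth at most $c(S)+vd_{T_C}(v)$.*

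*Proof.* For (a), take the lowest node $u$ with $W\subseteq T[u]$. If $u\notin W$, then $W$ lies in one component of $G[T[u]]-u$, and hence below one child of $u$. This contradicts the choice of $u$.

For (b), build the tree from the top, choosing the root in $S$ as long as the current set meets $S$. Each current set is a component of $G[U]-S'$ for some $S'\subseteq S$. Once it avoids $S$, it is therefore a component $C$ of $G[U]-S$, and we continue with $T_C$. ∎

The edge model reduces to the vertex model.

**Lemma 2.** *Removing the leaves is a bijection from the EPTs of $G$ to the VPTs of the line graph of $G$. Under this bijection, $ed_T(v)=\max_{e\ni v}vd_T(e)$.*

*Proof.* After an edge is removed, the components of the line graph correspond to the components of the graph that still have an edge. This gives the bijection by induction. All edges incident with $v$ are ancestors of $v$, and the parent of $v$ is one of them. ∎

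Our main tool replaces a random separator by a fixed one. Its proof is the usual level-set rounding of a fractional cut.

**Lemma 3 (Threshold Lemma).** *Let $U\subseteq V(G)$ and $p:U\to\mathbb R_{\ge0}$. Let $(P,H)$ be a random pair in which $P\subseteq U$ and $H$ is a component of $G[U]-P$. Then there are disjoint sets $R,S\subseteq U$ such that*

1. *every component of $G[U]-S$ is contained in $R$ or disjoint from $R$;*
2. *$\Pr[v\in H]\ge 2/3$ for every $v\in R$;*
3. *$c(S)+p(U\setminus R)\le 3\,\mathbb E[c(P)]+3\,\mathbb E[p(U\setminus H)]$.*

*Proof.* Let $q(v)=\Pr[v\notin H]$, and choose $\theta$ uniformly in $(0,1/3)$. Let $R=\{v\in U: q(v)\le\theta\}$, and let $S$ consist of the vertices of $U\setminus R$ with a neighbor in $R$. The first two properties hold for every $\theta$.

If $uv$ is an edge of $G[U]$ and $u\in H$, then $v\in H\cup P$. Hence $q(v)\le q(u)+\Pr[v\in P]$. So $v\in S$ implies
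$$q(v)-\Pr[v\in P]\le\theta<q(v),$$
which has probability at most $3\Pr[v\in P]$. Also, $v\notin R$ has probability at most $3q(v)$. Thus the third property holds in expectation over $\theta$, and hence for some $\theta$. ∎

## 3 Random Partition Trees

Fix a random VPT $\mathbf T$ of $G$. For vertices $u,v$, let
$$x_v(u)=c(u)\cdot\Pr[u\text{ is an ancestor of }v\text{ in }\mathbf T],$$
so that $x_v(V(G))=\mathbb E[vd_{\mathbf T}(v)]$. We think of $x_v$ as a budget: $v$ may spend $x_v(u)$ when $u$ leaves its component. This way of charging is taken from Golinsky's rounding on trees, where a single vertex can always be removed so that every remaining vertex collects at least $1/2$ (see [15]).

In a general graph we have to remove whole separators. All vertices of the current set pay for the same separator, although their budgets may lie in different places. We therefore maintain a function $p$ that stands for a common part of the budgets. Either $p$ can be split cheaply, or the random tree keeps most of $p$ together for a long time. In the second case we find a common part three times as large. Splitting with respect to earlier separators is an idea from the treewidth algorithm of Robertson and Seymour [14], and geometrically growing budgets are familiar from latency problems [4].

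For $U\subseteq V(G)$, $p:U\to\mathbb R_{\ge0}$ and $v\in U$, define the potential
$$\Psi_{U,p}(v)=p(U)+3\sum_{u\in U}\big(x_v(u)-p(u)\big)_+ .$$
Dropping terms shows that, for $v\in C\subseteq U$,
$$\Psi_{C,p}(v)\le \Psi_{U,p}(v)-p(U\setminus C).\tag{1}$$
Since $(x-y)_+=x-\min\{x,y\}$, we also have
$$\Psi_{U,p}(v)=3x_v(U)+p(U)-3\sum_{u\in U}\min\{x_v(u),p(u)\}\ \ge\ 3x_v(U)-2p(U).\tag{2}$$

Let $\kappa=9$. We keep this constant as a symbol, since it changes in Section 6.

**Lemma 4.** *For every connected set $U$ and every $p:U\to\mathbb R_{\ge0}$, the graph $G[U]$ has a VPT in which every $v\in U$ has depth at most $\kappa\,\Psi_{U,p}(v)$.*

*Proof.* We give a recursive procedure and check at the end that it terminates. Put $m=p(U)$. We will find a set $S\subseteq U$, and a function $p_C$ for each component $C$ of $G[U]-S$, such that
$$c(S)\le\kappa m\qquad\text{and}\qquad c(S)+\kappa\,\Psi_{C,p_C}(v)\le\kappa\,\Psi_{U,p}(v)\quad\text{for all }v\in C.\tag{3}$$
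We then recurse on the pairs $(C,p_C)$ and apply Lemma 1(b). As $m\le\Psi_{U,p}(v)$ for all $v\in U$, the result is the required tree.

If $m=0$, take $S=\emptyset$ and $p_U(u)=\Pr[\operatorname{top}_{\mathbf T}(U)=u]$. Then $p_U(U)=1$, and $p_U\le x_v$ for every $v\in U$. By (2), the potential falls from $3x_v(U)$ to $3x_v(U)-2$, so (3) holds.

Assume now that $m>0$, and put $t=\lceil 3m\rceil$. In each tree $T$ in the support of $\mathbf T$, we follow the bulk of $p$. Let $H_0=U$. Given a nonempty $H_j$, let $u_j=\operatorname{top}_T(H_j)$, and let $H_{j+1}$ be a component of $G[H_j]-u_j$ with the largest value of $p$. If there is no component, put $H_{j+1}=\emptyset$ and stop. Write $P_j=\{u_0,\dots,u_{j-1}\}$. Every nonempty $H_j$ is a component of $G[U]-P_j$.

*Case 1: For some $T$ and some $j\ge1$ with $c(P_j)<t$, every component $C$ of $G[U]-P_j$ satisfies $\kappa\,p(U\setminus C)\ge c(P_j)$.*

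Take $S=P_j$, and $p_C=p$ for every $C$. Then $c(S)\le t-1<3m$, and (1) gives the second part of (3).

*Case 2: There are no such $T$ and $j$.*

We first show that, for every $T$ and every $j$ with $c(P_j)<t$,
$$H_j\neq\emptyset\qquad\text{and}\qquad\kappa\,p(U\setminus H_j)\le c(P_j).\tag{4}$$
This is clear for $j=0$. For $j\ge1$, the failure of Case 1 gives a component $C$ of $G[U]-P_j$ with $\kappa\,p(U\setminus C)<c(P_j)<3m$. Thus $p(C)>2m/3$. By induction $p(H_{j-1})>2m/3$ as well, so $C$ meets $H_{j-1}$. It is therefore a component of $G[H_{j-1}]-u_{j-1}$, and it is the heaviest one. Hence $C=H_j$, which proves (4).

Now draw $\mathbf T$, and independently draw $s$ uniformly from $\{0,\dots,t-1\}$. In the sequence for $\mathbf T$, let $j$ be the largest index with $c(P_j)\le s$. By (4), $H_j$ is nonempty. So $u_j$ is defined, and
$$c(P_j)\le s<c(P_j)+c(u_j).\tag{5}$$
Put $(P,H,z)=(P_j,H_j,u_j)$. By (4) and (5),
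$$\kappa\,\mathbb E[p(U\setminus H)]\le\mathbb E[c(P)]\le\frac{t-1}{2}<\frac{3m}{2}.$$
Lemma 3, applied to the function $\kappa p$, gives sets $R$ and $S$ with
$$c(S)+\kappa\,p(U\setminus R)<(3+3)\cdot\frac{3m}{2}=\kappa m.\tag{6}$$
In particular $c(S)\le\kappa m$ and $R\ne\emptyset$. There are two kinds of components $C$ of $G[U]-S$.

If $C$ is disjoint from $R$, take $p_C=p$. By (6), we have $\kappa\,p(U\setminus C)\ge\kappa\,p(R)>c(S)$, and (1) gives (3).

If $C\subseteq R$, take $p_C=p'$, where
$$p'(u)=t\cdot\Pr[z=u].$$
Note that $p'(U)=t$. Fix $v\in C$. By (5), for a fixed tree there are at most $c(u)$ values of $s$ with $z=u$. Moreover, if $z=u$ and $v\in H$, then $u$ is an ancestor of $v$. Therefore
$$t\cdot\Pr[z=u\text{ and }v\in H]\le\min\{x_v(u),p'(u)\}.$$
Summed over $u\in U$, the left side equals $t\Pr[v\in H]$, which is at least $2t/3$ because $v\in R$. Using (1), and then (2) for both $p'$ and $p$, we get
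$$\Psi_{C,p'}(v)\le\Psi_{U,p'}(v)\le 3x_v(U)+t-2t\le 3x_v(U)-3m\le\Psi_{U,p}(v)-m .$$
Together with $c(S)\le\kappa m$, this gives (3).

It remains to check termination. If $S\neq\emptyset$, all recursive calls are on smaller sets. If $S=\emptyset$, then either $m=0$, or we are in Case 2 with $R=U$. The procedure is then called on $U$ again, with a function whose total is at least $\max\{1,3m\}$. That function is at most $c$ pointwise (in Case 2 by (5)), so its total is at most $c(U)$. Hence there are at most $2+\log_3c(U)$ calls on any one set $U$. ∎

**Theorem 5.** *For every random VPT $\mathbf T$ of $G$ there is a VPT $T^*$ with*
$$vd_{T^*}(v)\le27\cdot\mathbb E[vd_{\mathbf T}(v)]\qquad\text{for all }v\in V(G).$$
*The same holds for EPTs and $ed$. If $\mathbf T$ is given as a list of trees with rational probabilities, then $T^*$ can be computed in polynomial time.*

*Proof.* For VPTs, apply Lemma 4 with $U=V(G)$ and $p=0$. For EPTs, apply the result for VPTs to the line graph. Lemma 2 then gives
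$$ed_{T^*}(v)=\max_{e\ni v}vd_{T^*}(e)\le27\max_{e\ni v}\mathbb E[vd_{\mathbf T}(e)]\le27\,\mathbb E[ed_{\mathbf T}(v)].$$

For the running time, the procedure visits at most $n$ different sets $U$, since each of them eventually has a vertex removed. So there are polynomially many calls. In each call, the triple $(P,H,z)$ takes at most $n$ values per listed tree, with probabilities given by (5). Lemma 3 has at most $n+1$ level sets to try. Finally, if $N$ is a common denominator of the given probabilities, then every value $p(u)$ that occurs is a multiple of $1/N$ in $[0,c(u)]$. ∎

## 4 VPT-max and EPT-max as Weighted Averages

We can now prove the min-max theorem.

**Theorem 6.** *With $\mu$ ranging over the distributions on $V(G)$,*
$$\max_\mu\mathsf{VPT\text{-}sum}(G,\mu)\le\mathsf{VPT\text{-}max}(G)\le27\max_\mu\mathsf{VPT\text{-}sum}(G,\mu),$$
$$\max_\mu\mathsf{EPT\text{-}sum}(G,\mu)\le\mathsf{EPT\text{-}max}(G)\le27\max_\mu\mathsf{EPT\text{-}sum}(G,\mu).$$

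*Proof.* The left inequalities hold because an average is at most a maximum. Consider the finite zero-sum game in which one player picks a VPT $T$, the other picks a vertex $v$, and the first pays $vd_T(v)$. Its value is $a=\max_\mu\mathsf{VPT\text{-}sum}(G,\mu)$. By the minimax theorem, some random VPT gives every vertex expected depth at most $a$. Theorem 5 turns it into a VPT of height at most $27a$. The proof for EPTs is the same. ∎

For VPTs, the constant in Theorems 5 and 6 cannot be less than 2. Every VPT of $K_n$ has height $n$, while a uniformly random one gives every vertex expected depth $(n+1)/2$.

The theorem gives two settings in which the inequality proposed in [13] holds with no weights at all.

**Corollary 7.** *Let all costs be 1.*

(a) *If $G$ is vertex-transitive, then $\mathsf{VPT\text{-}sum}(G)\ge \frac n{27}\mathsf{VPT\text{-}max}(G)$ and $\mathsf{EPT\text{-}sum}(G)\ge \frac n{27}\mathsf{EPT\text{-}max}(G)$.*

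(b) *Every $G$ can be extended by pendant vertices to a graph $G'$ with $\mathsf{VPT\text{-}sum}(G')\ge \frac{n(G')}{27}\mathsf{VPT\text{-}max}(G')$. This raises $\mathsf{VPT\text{-}max}$ by at most one.*

*Proof.* For (a), apply a uniformly random automorphism to a tree of minimum total depth. The expected depth of every vertex is then the optimal average depth, and Theorem 5 applies.

For (b), let $k=\mathsf{VPT\text{-}max}(G)$. Take a rational $\mu$ attaining the maximum in Theorem 6, which exists because the game has integer payoffs. For a large multiple $M$ of the denominators, attach $M\mu(v)$ pendant vertices to each $v$. Making them children of $v$ in an optimal VPT shows that $\mathsf{VPT\text{-}max}(G')\le k+1$.

Let $T'$ be any VPT of $G'$. Build a VPT $T$ of $G$ by always taking $\operatorname{top}_{T'}(W)$ as the root for the current set $W$. Then $vd_T(v)\le\min\{n,vd_{T'}(v)\}$. In $T'$, each pendant vertex at $v$ is a descendant or an ancestor of $v$, and the ancestors have distinct depths. So all but at most $n$ of the pendant vertices at $v$ have depth at least $vd_T(v)+1$. The total depth of $T'$ is thus at least $M(k/27+1)-n^2(n+1)$. This exceeds $(M+n)(k+1)/27$ for large $M$. ∎

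Next we eliminate the partition trees from the other side of Theorem 6.

**Definition 3 (Dismantling area).** For a distribution $\mu$ and $\tau\ge0$, let $\operatorname{sep}_\mu(\tau)$ be the least cost of a vertex set $S$ such that every component $C$ of $G-S$ has $\mu(C)\le\tau$. The *dismantling area* is
$$\operatorname{dis}(G,\mu)=\int_0^1\operatorname{sep}_\mu(\tau)\,d\tau=\sum_{j\ge0}\ \min_{c(S)\le j}\ \max_{C\in cc(G-S)}\mu(C),$$
where an empty maximum is 0.

The two expressions agree because the term with index $j$ exceeds $\tau$ exactly when $\operatorname{sep}_\mu(\tau)>j$.

Call $S\subseteq U$ a *$\beta$-separator* of $U$ if every component of $G[U]-S$ has weight at most $\beta\mu(U)$. The next lemma restates the analysis of recursive partitioning by Charikar and Chatziafratis [5], which Szyfelbein [17] carried over to vertex removal. We include the proof because we also need it for digraphs.

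**Lemma 8.** *We have $\operatorname{dis}(G,\mu)\le\mathsf{VPT\text{-}sum}(G,\mu)$. Conversely, let $\beta<1$, and build a VPT recursively as follows. In each current set $U$ with $\mu(U)>0$, remove a $\beta$-separator $S_U$ that costs at most $\alpha$ times as much as a cheapest $\frac12$-separator of $U$. Treat sets of weight zero arbitrarily. The resulting tree has $\mu$-average depth at most $\frac{2\alpha}{1-\beta}\operatorname{dis}(G,\mu)$.*

*Proof.* For a VPT $T$, let $X_\tau=\{u:\mu(T[u])>\tau\}$. By Lemma 1(a), every component of $G-X_\tau$ has weight at most $\tau$. Hence
$$\sum_v\mu(v)\,vd_T(v)=\sum_uc(u)\,\mu(T[u])=\int_0^1c(X_\tau)\,d\tau\ge\operatorname{dis}(G,\mu).$$

By Lemma 1(b), the recursively built tree has average depth at most $\sum_U\mu(U)c(S_U)$. Let $Y_\tau$ be a set attaining $\operatorname{sep}_\mu(\tau/2)$, chosen piecewise constant in $\tau$. If $\tau\le\mu(U)$, then $Y_\tau\cap U$ is a $\frac12$-separator of $U$. So
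$$\mu(U)\,c(S_U)\le\frac{\alpha}{1-\beta}\int_{\beta\mu(U)}^{\mu(U)}c(Y_\tau\cap U)\,d\tau .$$
The sets $U$ form a laminar family, and each proper subset of $U$ in the family has weight at most $\beta\mu(U)$. For fixed $\tau$, the sets with $\beta\mu(U)<\tau\le\mu(U)$ are therefore disjoint. Summing over $U$ gives at most
$$\frac{\alpha}{1-\beta}\int_0^1\operatorname{sep}_\mu(\tau/2)\,d\tau\le\frac{2\alpha}{1-\beta}\operatorname{dis}(G,\mu).\qquad∎$$

**Theorem 9.** $\ \max_\mu\operatorname{dis}(G,\mu)\le\mathsf{VPT\text{-}max}(G)\le108\,\max_\mu\operatorname{dis}(G,\mu)$.

*Proof.* With $\alpha=1$ and $\beta=\frac12$, Lemma 8 places $\mathsf{VPT\text{-}sum}(G,\mu)$ between $\operatorname{dis}(G,\mu)$ and $4\operatorname{dis}(G,\mu)$. Now apply Theorem 6. ∎

The authors of [13] also propose comparing approximation algorithms for total and maximum depth. Combining Theorem 5 with the multiplicative weights method [3] gives a reduction in one direction.

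**Theorem 10.** *Let all costs be 1. Suppose that a procedure returns, for any weights $w:V(G)\to\{1,\dots,n\}$, a VPT of $G$ whose $w$-average depth is at most $B$. Then polynomially many calls and polynomial additional time give a VPT of height at most $108B$. The same holds for EPTs. In particular, an $\alpha$-approximation of the weighted total depth gives a $108\alpha$-approximation of the maximum depth.*

*Proof.* All depths lie between 1 and $M=n^2$, so $B\ge1$. Start with $y(v)=1$ for all $v\in V=V(G)$, and perform $r=\lceil M\log_2n\rceil$ rounds. In round $i$, call the procedure with $w(v)=\lceil n\,y(v)/y(V)\rceil$. Let $d_i$ be the depth function of the returned tree, and multiply each $y(v)$ by $1+d_i(v)/M$.

Since $w(V)\le2n$, before the update we have
$$\sum_vy(v)d_i(v)\le\frac{y(V)}n\sum_vw(v)d_i(v)\le2B\,y(V).$$
So each round multiplies $y(V)$ by at most $e^{2B/M}$. As $2^\xi\le1+\xi$ on $[0,1]$, at the end every $v$ satisfies
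$$2^{\sum_id_i(v)/M}\le y(v)\le n\,e^{2Br/M}.$$
Taking logarithms gives $\frac1r\sum_id_i(v)\le1+2B\log_2e\le4B$. Apply Theorem 5 to the uniform distribution on the $r$ trees. ∎

## 5 VPT-sum and EPT-sum of Subgraphs

In this section all costs are 1. Dvořák and Norin [8] showed that, in the description of treewidth by balanced separators, weightings can be replaced by unweighted subgraphs at the loss of a constant factor. We show that the corresponding statement fails for partition trees. Let
$$a(G)=\max_H\frac{\mathsf{VPT\text{-}sum}(H)}{n(H)},\qquad b(G)=\max_H\frac{\mathsf{EPT\text{-}sum}(H)}{n(H)},$$
where $H$ ranges over the connected subgraphs of $G$.

**Lemma 11.** *For every EPT $T$ of $G$ there is a VPT $T'$ with $vd_{T'}(v)\le ed_T(v)+1$ for all $v$. Hence $a(G)\le b(G)+1$ and $\mathsf{VPT\text{-}max}(G)\le\mathsf{EPT\text{-}max}(G)+1$.*

*Proof.* Let $W$ be a connected set with at least two vertices. By Lemmas 1(a) and 2, some edge $e(W)$ of $G[W]$ is an ancestor in $T$ of all edges of $G[W]$, and thus of all vertices of $W$. Build $T'$ by taking an endpoint of $e(W)$ as the root for the current set $W$. On the way from the root to $v$, the edges $e(W)$ are distinct ancestors of $v$ in $T$. Only the last set $W$ can be a single vertex. ∎

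For the upper bound in the vertex model we use two published results.

- If every subgraph $H$ of $G$ has a set of at most $s$ vertices whose removal leaves components with at most $n(H)/2$ vertices, then $G$ has treewidth $\operatorname{tw}(G)=O(s)$ [8].
- Every graph $G$ has a subgraph $F$ that is a tree of maximum degree at most 3 and satisfies $\mathsf{VPT\text{-}max}(G)=O\big((\operatorname{tw}(G)+1)\cdot\mathsf{VPT\text{-}max}(F)\big)$ [6, Theorem 1.4].

**Theorem 12.** *We have $\mathsf{VPT\text{-}max}(G)=O(a(G)^2)$ and $\mathsf{EPT\text{-}max}(G)\le2\,b(G)^2$.*

*Proof.* Write $a=a(G)$ and $b=b(G)$. For a connected subgraph with the uniform distribution $\mu$, Lemma 8 gives $\frac12\operatorname{sep}_\mu(\frac12)\le a$. Applying this to the largest component of an arbitrary subgraph, we obtain $\operatorname{tw}(G)=O(a)$ from the first result.

Let $F$ be the tree from the second result. In a VPT of $F$ every node has at most three children, so fewer than $3^d/2$ nodes have depth at most $d$. Hence $a\ge\frac12\log_3n(F)$. Repeatedly removing centroids gives $\mathsf{VPT\text{-}max}(F)\le1+\log_2n(F)=O(a)$. This proves the first bound.

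For the second, follow an EPT of minimum total depth for $\lfloor2b\rfloor$ levels. Fewer than half of the vertices have depth above $2b$, so every remaining component that has an edge contains fewer than $n/2$ vertices. Recursion gives height at most $2b\log_2n$. Finally $b\ge\log_2n$, since a binary tree with $n$ leaves has average leaf depth at least $\log_2n$. ∎

One family of graphs shows that both exponents are optimal.

**Theorem 13.** *For every $k\ge1$ there is a planar graph $G_k$ of maximum degree at most 4 with*
$$a(G_k)-1\le b(G_k)\le50k\qquad\text{and}\qquad\mathsf{EPT\text{-}max}(G_k)+1\ge\mathsf{VPT\text{-}max}(G_k)\ge k^2/16 .$$

*Proof.* Start with the grid that has $k$ rows and columns $1,\dots,2^k$. The gap between columns $j$ and $j+1$ has *level* $i$ if $2^i$ is the largest power of two dividing $j$. To obtain $G_k$, subdivide every edge across a gap of level $i$ by a path of $4^i$ new vertices, called a *wire*.

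For $0\le i\le k$, removing the wires of level at least $i$ leaves $2^{k-i}$ *blocks of order $i$*. Each has $2^i$ columns, and its number of vertices is
$$k2^i+\sum_{j<i}k\,2^{i-1-j}4^j\le k4^i.$$
By Lemma 11, it suffices to bound $\mathsf{VPT\text{-}max}(G_k)$ and $b(G_k)$.

*The height is large.* Let $\mu$ be uniform on the original grid vertices, and let $\log_2k\le i\le k$. Suppose that a set $S$ has fewer than $k/2$ vertices in some block of order $i$. Then more than $k/2$ rows of the block, and at least one of its columns, avoid $S$. Their union is connected and has weight more than $2^{i-k-1}$. Therefore
$$\operatorname{sep}_\mu(\tau)\ge2^{k-i}\cdot k/2\qquad\text{for }\tau\le2^{i-k-1}.$$
So the interval $(2^{i-k-2},2^{i-k-1}]$ contributes at least $k/8$ to $\operatorname{dis}(G_k,\mu)$. There are at least $k/2$ values of $i$, and Theorem 9 gives $\mathsf{VPT\text{-}max}(G_k)\ge k^2/16$.

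*Every subgraph is shallow on average.* Let $H$ be a connected subgraph of $G_k$. Any order of removing its edges defines an EPT. The total depth of this EPT is the sum, over the edges, of the number of vertices in the component from which the edge is removed.

A *segment* is a component of $H$ minus the original grid vertices. A segment $\sigma$ is a subpath of a wire, and at most two edges of $H$, its *links*, join it to grid vertices. The *rank* of $\sigma$ and of its links is the least $r\ge 0$ with $n(\sigma)\le4^r$. Thus $4^r<4n(\sigma)$, and the rank of a complete wire equals its level. We remove the links in order of decreasing rank.

Consider the moment when a link of a segment $\sigma$ of rank $r$ is removed. No gap of level above $r$ can be crossed any longer. So the component of the link lies in one block of order $r+1$, apart from at most $2k$ segments of rank at most $r$ on the wires leaving that block. Its number of vertices is at most
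$$k4^{r+1}+2k4^r=6k4^r\le24k\cdot n(\sigma).$$
Hence all links together contribute at most $48k\cdot n(H)$.

What remains are segments and parts of columns. These are paths with at most $4^k$ vertices, and repeated halving adds at most $2k$ to each depth. Thus $\mathsf{EPT\text{-}sum}(H)\le50k\cdot n(H)$. ∎

## 6 Partition Trees of Digraphs

Now let $G$ be a strongly connected digraph without loops. We read "connected" as "strongly connected" and "component" as "strong component". This defines VPTs, their measures and the dismantling area. With unit costs, $\mathsf{VPT\text{-}max}(G)-1$ is the *cycle rank* of $G$, introduced by Eggan [9] to study the star height of regular languages. The cycle rank of an arbitrary digraph is the maximum over its strong components.

Among the ingredients of the main theorem, only the Threshold Lemma needs a new proof.

**Lemma 14.** *Lemma 3 holds for digraphs, with the third property replaced by*
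$$c(S)+p(U\setminus R)\le12\,\mathbb E[c(P)]+6\,\mathbb E[p(U\setminus H)].$$

*Proof.* Let $q^+(v)$ be the probability that $G[U]-P$ has no path from $H$ to $v$, and $q^-(v)$ the probability that it has no path from $v$ to $H$. With $q(v)=\Pr[v\notin H]$, we have
$$\max\{q^+(v),q^-(v)\}\le q(v)\le q^+(v)+q^-(v).$$
Choose $\theta$ uniformly in $(0,1/6)$, and let $R^\pm=\{v\in U:q^\pm(v)\le\theta\}$. Let $S^+$ be the set of out-neighbors of $R^+$ in $U\setminus R^+$, and $S^-$ the set of in-neighbors of $R^-$ in $U\setminus R^-$. Put $R=R^+\cap R^-$ and $S=S^+\cup S^-$. These two sets are disjoint.

In $G[U]-S$, no arc leaves $R^+$ and no arc enters $R^-$. So a strong component that meets $R$ is contained in $R$. On $R$ we have $q\le2\theta\le1/3$. This gives the first two properties.

For an arc $uv$ of $G[U]$ we have $q^+(v)\le q^+(u)+\Pr[v\in P]$. As in Lemma 3, the event $v\in S^+$ therefore has probability at most $6\Pr[v\in P]$. By symmetry, so does $v\in S^-$. Finally, $v\notin R$ implies $\theta<q(v)$, which has probability at most $6q(v)$. Averaging over $\theta$ completes the proof. ∎

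**Theorem 15.** *The statements on VPTs in Theorems 5, 6, 9 and 10 hold for strongly connected digraphs, with 27 replaced by 81 and 108 by 324.*

*Proof.* Apart from Lemma 3, the proofs of Lemmas 1, 4 and 8 use only that the components of an induced subgraph are its maximal connected sets, and that they partition its vertices. This is true of strong components.

In Lemma 4, take $\kappa=27$ and use Lemma 14. Inequality (6) becomes
$$c(S)+\kappa\,p(U\setminus R)<(12+6)\cdot\frac{3m}2=\kappa m,$$
and the other steps need only $\kappa\ge9$. There are now at most $2n+1$ thresholds to try. So Theorem 5 holds with factor $3\kappa=81$, and the other theorems follow from it as before. ∎

For the algorithms we use two results of Anand, Lee, Li and Saranurak [2]. There is an absolute constant $\beta<1$ with the following property. Suppose that a digraph on $N$ vertices has a set of at most $s$ vertices whose removal leaves strong components of size at most $N/2$. Given $s$, one can find with constant probability a set whose removal leaves strong components of size at most $\beta N$, and which has

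- size $O(s\sqrt{\log(s+1)})$, in polynomial time; or
- size $O(s)$, in time $2^{O(s)}N^{O(1)}$.

**Theorem 16.** *Let $G$ be a digraph of cycle rank $k\ge1$. With high probability, VPTs of its strong components can be computed that have*

(a) *height $O(k\sqrt{\log(k+1)})$, in polynomial time;*

(b) *height $O(k)$, in time $2^{O(k)}n^{O(1)}$.*

*Proof.* We may assume that $G$ is strongly connected. We construct the procedure required by Theorem 10. Let $w:V(G)\to\{1,\dots,n\}$ be given, let $\mu$ be its normalization, and let $U$ be a strongly connected set. Let $s_U$ be the least size of a $\frac12$-separator of $U$.

In a VPT $T$ of height $k+1$, the nodes $u$ with $w(T[u]\cap U)>w(U)/2$ form a path from the root. By Lemma 1(a), those of them that lie in $U$ form a $\frac12$-separator of $U$. Hence $s_U\le k+1$.

If $|U|=1$, we take $U$ itself as separator. Otherwise, attach to each $v\in U$ exactly $w(v)-1$ new vertices, each joined to $v$ in both directions. This turns $G[U]$ into a digraph on $N=w(U)\le n^2$ vertices. Removing a $\frac12$-separator of $U$ leaves strong components of size at most $N/2$ in it. Conversely, a set that leaves strong components of size at most $\beta N$ becomes a $\beta$-separator of $U$ when each new vertex in it is replaced by its neighbor.

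Run the relevant algorithm of [2] for $s=1,2,\dots$, repeating each run $O(\log n)$ times, until it returns a set of the promised size and balance. Both conditions can be checked. With high probability this happens for some $s\le s_U$, in all of the polynomially many uses.

We thus obtain the separators required by Lemma 8, with $\alpha=O(\sqrt{\log(k+1)})$ in case (a) and $\alpha=O(1)$ in case (b). The resulting VPT has $w$-average depth $O(\alpha\operatorname{dis}(G,\mu))=O(\alpha k)$. The directed form of Theorem 10 now gives a VPT of height $O(\alpha k)$. ∎

## 7 Conclusion

Once the vertices may be weighted, each total-depth parameter of [13] determines its maximum-depth counterpart up to a constant factor. The edge ranking number is essentially the worst case of Dasgupta's objective over vertex distributions. Tree-depth and cycle rank are essentially the worst case of the dismantling area. Unweighted subgraphs determine tree-depth and edge ranking number only up to a square.

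Two questions remain. The best constant in Theorem 5 lies between 2 and 27, and 2 suffices for VPTs of cliques and of trees with unit costs. Does 2 suffice for all graphs? Also, the graphs of Theorem 13 hide their depth in long wires, and contracting the wires exposes it. How large can tree-depth be in terms of the largest value of $\mathsf{VPT\text{-}sum}(H)/n(H)$ over connected minors $H$?

## References

1. A. Anand. Greedy region growing: improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237, 2026.
2. A. Anand, E. Lee, J. Li, T. Saranurak. All-subsets important separators with applications to sample sets, balanced separators and vertex sparsifiers in directed graphs. ICALP 2025.
3. S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. Theory of Computing 8, 2012.
4. A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan, M. Sudan. The minimum latency problem. STOC 1994.
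5. M. Charikar, V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. SODA 2017.
6. W. Czerwiński, W. Nadara, M. Pilipczuk. Improved bounds for the excluded-minor approximation of treedepth. ESA 2019; arXiv:1904.13077.
7. S. Dasgupta. A cost function for similarity-based hierarchical clustering. STOC 2016.
8. Z. Dvořák, S. Norin. Treewidth of graphs with balanced separations. J. Combin. Theory Ser. B 137, 2019.
9. L. C. Eggan. Transition graphs and the star-height of regular events. Michigan Math. J. 10, 1963.
10. A. C. Giannopoulou, P. Hunter, D. M. Thilikos. LIFO-search: a min-max theorem and a searching game for cycle-rank and tree-depth. Discrete Appl. Math. 160, 2012.
11. H. Gruber. Digraph complexity measures and applications in formal language theory. Discrete Math. Theor. Comput. Sci. 14, 2012; arXiv:1111.5357.
12. L. A. Hall, A. S. Schulz, D. B. Shmoys, J. Wein. Scheduling to minimize average completion time: off-line and on-line approximation algorithms. Math. Oper. Res. 22, 1997.
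13. S. Høgemo, B. Bergougnoux, U. Brandes, C. Paul, J. A. Telle. On Dasgupta's hierarchical clustering objective and its relation to other graph parameters. arXiv:2105.12093, 2021.
14. N. Robertson, P. D. Seymour. Graph minors XIII: the disjoint paths problem. J. Combin. Theory Ser. B 63, 1995.
15. Y. Sadeh, H. Kaplan, U. Zwick. Search trees on trees via LP. arXiv:2501.17563, 2025.
16. C. M. Schneider, A. A. Moreira, J. S. Andrade, S. Havlin, H. J. Herrmann. Mitigation of malicious attacks on networks. Proc. Natl. Acad. Sci. USA 108, 2011.
17. M. Szyfelbein. Approximating the average-case graph search problem with non-uniform costs. arXiv:2511.06564, 2025.
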